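# Tight Bounds for Finding Bounded Hypergraphs in Two Rounds of Cross-Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-membership query names disjoint sets of vertices and asks whether a hidden hypergraph has a hyperedge made of one vertex from each set. Choi, Jung, and Kim showed that $\mathcal{O}(m\log n)$ such queries, asked one after another, find a hypergraph with $n$ vertices and $m$ hyperedges of order at most a constant $k$. We ask how many rounds of queries are needed when $k\ge 2$ is constant and the bound $m$ is given. Our main result is a randomized algorithm that uses $\mathcal{O}(m\log n)$ queries in two rounds for every such $k$, even if the oracle has constant one-sided error. For $m\le n^{k-\varepsilon}$ this number of queries is optimal, and we prove two further results in that range. First, up to logarithmic factors, $m^{1-1/k}$ queries are necessary and sufficient in the first round of such an algorithm. Second, with an error-free oracle, the optimal expected number of queries of a two-round algorithm that never errs is

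$$\Theta\left(m\log n+\frac{m(\log m)^{k-1}}{(\log\log m)^{k-2}}\right),$$

while a third round restores $\mathcal{O}(m\log n)$. The upper bounds rest on an inequality for the total extent to which hyperedges can mask other tuples of vertices in random product sets.

## 1 Introduction

A hypergraph is *$k$-bounded* if none of its hyperedges has more than $k$ vertices. A *cross-membership query* consists of disjoint vertex sets $S_1,\dots,S_j$. Its true answer is YES if some hyperedge of order $j$ has one vertex in each $S_i$. An oracle with *one-sided error* $\delta$ always reports a true NO, and reports a true YES with a probability that may depend on the query but is at least $1-\delta$. Different calls use independent randomness. An algorithm works in $r$ *rounds* if it submits $r$ batches of queries, each chosen before any of its answers is seen. This paper concerns the number of rounds needed to find a hidden $k$-bounded hypergraph on $[n]=\{1,\dots,n\}$, given an upper bound $m$ on the number of hyperedges.

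Choi, Jung, and Kim [CJK08] arrived at these queries through the linkage graph of a pseudo-Boolean function, which records the sets of input bits that interact. They simulated the oracle by function evaluations and found any $k$-bounded hypergraph with $\mathcal{O}(m\log n)$ queries for constant $k$. They also noted that this is optimal for $m\le n^{k-\varepsilon}$. Their algorithm locates vertices one at a time by binary search. When queries are experiments that can be run in parallel, the number of rounds matters as much as the number of queries.

The error-free oracle has since been studied as the bipartite independent set oracle [BHR+18] and, for hypergraphs, as the partite or colourful independence oracle [BGK+18, DLM20, DLM22], mainly for counting and sampling. Results on rounds are known for connectivity and edge counting in graphs [ACK21, AMM22].

The closest results on finding all hyperedges use *edge-detecting* queries, which ask whether a single set contains a hyperedge. On $k$-uniform $k$-partite hypergraphs with known parts, the two models are equivalent up to a constant factor. For uniform hypergraphs of constant order, Angluin and Chen [AC06] use $m\,\mathrm{polylog}\,n$ edge-detecting queries in $\mathcal{O}(\log^2 m)$ rounds. For graphs, Abasi and Bshouty [AB19], building on [AC08], use $\mathcal{O}(m\log n)$ queries in three rounds. Their two-round bound is $\mathcal{O}(m^{4/3}\log n)$ in general, and $\mathcal{O}(m\log n)$ when $n$ is exponential in $m$. One-round algorithms are known for random hypergraphs [ART25]. The case $k=1$ is group testing, where two rounds attain the optimum even deterministically [DGV05].

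The natural way to parallelize the search is to extend partial hyperedges by one vertex at a time, which takes a number of rounds growing with $k$. We show that two rounds are always enough. Throughout, logarithms are to base two, and hidden constants depend only on $k$, $\delta$, and $\varepsilon$.

**Theorem 1** *Let $k\ge2$ and $0\le\delta<1$ be constants, and let integers $1\le q\le m\le n^k$ be given. Under the oracle with one-sided error $\delta$, a two-round algorithm finds any $k$-bounded hypergraph with $n$ vertices and at most $m$ hyperedges with probability at least $1-1/n$. Its first and second rounds have*

$$\mathcal{O}\left(q\,(\log 2m)^{k-1}\log n\right)\quad\text{and}\quad\mathcal{O}\left(\left(m+(m/q)^k\right)\log n\right)$$

*queries, respectively. For $q=\lceil m^{1-1/k}\rceil$, the total is $\mathcal{O}(m\log n)$.*

To our knowledge, the two-round bound $\mathcal{O}(m\log n)$ for general $m$ and $n$ is new even for $k=2$. When $m/q\le n$, the trade-off between the rounds is optimal up to logarithmic factors. This remains so if the first round is replaced by a fully adaptive phase.

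**Theorem 2** *For each $k\ge2$ there is $c>0$ with the following property. Let $m\le\lfloor n/k\rfloor^k$. Suppose that an algorithm asks an error-free oracle at most $q\ge 0$ adaptive queries, followed by one round of at most $q'$ queries. If it finds every $k$-bounded hypergraph with $n$ vertices and at most $m$ hyperedges with probability at least $2/3$, then*

$$q'\ge c\cdot\min\left\{\left\lfloor\frac{cm}{q+1}\right\rfloor,\left\lfloor\frac nk\right\rfloor\right\}^k .$$

Thus a single round requires $\Omega(\min\{m,n\}^k)$ queries. For $m\le n^{k-\varepsilon}$, a two-round algorithm with $\mathcal{O}(m\log n)$ queries must have $q+1=\Omega(m^{1-1/k}/(\log n)^{1/k})$.

The answer changes if the output must be certain. An $r$-round *Las Vegas* algorithm always stops within $r$ rounds and is always correct on hypergraphs with at most $m$ hyperedges. Its cost is its expected number of queries on the worst such hypergraph.

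**Theorem 3** *Let $k\ge2$ and $\varepsilon>0$ be constants, let $4\le m\le n^{k-\varepsilon}$ be given, and let the oracle be error-free. The least cost of a Las Vegas algorithm for $k$-bounded hypergraphs with $n$ vertices and at most $m$ hyperedges is*

$$\Theta\left(m\log n+\frac{m(\log m)^{k-1}}{(\log\log m)^{k-2}}\right)$$

*in two rounds, and $\Theta(m\log n)$ in three or more rounds.*

Suppose that $m=\lfloor n^\beta\rfloor$ for a constant $0<\beta<k$. Then the theorems determine exactly how many rounds it takes to reach $\mathcal{O}(m\log n)$ queries. With bounded error it takes two. With zero error it takes two for $k=2$ and three for every $k\ge3$.

The obstacle to one round is that a set of vertices contained in many hyperedges makes most queries involving it positive. Once such heavy sets are known, we can fix each of them and sample the other vertices at a suitable rate. This is the idea behind the discovery thresholds of Angluin and Chen [AC06]. The difficulty is to find the heavy sets of all orders, with their rates, in one round, since a set may look heavy only because its subsets are. We show that if each tuple is judged at the sampling rates most favorable to it, the harmful overestimates add up to only $\mathcal{O}(m)$. This is Theorem 7, and it also yields the upper bounds of Theorem 3.

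Section 2 translates queries into tests of product sets. Section 3 proves Theorem 7. Section 4 contains the proofs of Theorems 1 and 2, and Section 5 that of Theorem 3. Section 6 discusses deterministic algorithms, linkage graphs, and running time, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Box Tests

Our algorithms treat the orders $j=1,\dots,k$ separately and in parallel. Fix $j$, and let $T\subseteq[n]^j$ consist of all orderings of the hyperedges of order $j$. Then

$$|T|\le M:=k!\,m .$$

A *box* is a set $B=B_1\times\dots\times B_j$, where the $B_i\subseteq[n]$ need not be disjoint. To *test* $B$, choose a uniformly random map $\chi:[n]\to[j]$ and ask the query with $S_i=B_i\cap\chi^{-1}(i)$. Put $\eta=(1-\delta)k^{-k}$.

**Lemma 4** *If $B\cap T=\emptyset$, the test of $B$ returns NO. Otherwise it returns YES with probability at least $\eta$.*

**Proof:** A hyperedge with one vertex in each $S_i$ gives an element of $B\cap T$. Conversely, if $e\in B\cap T$, then its entries are distinct, so $\chi(e_i)=i$ holds for all $i$ with probability $j^{-j}\ge k^{-k}$. ■

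For the lower bounds, let $\nu=\lfloor n/k\rfloor$, fix disjoint sets $V_1,\dots,V_k\subseteq[n]$ of size $\nu$, and put $V=V_1\times\dots\times V_k$. We regard each $Z\subseteq V$ as a hypergraph. A *box query* asks whether a box in $V$ meets $Z$.

**Lemma 5** *On hypergraphs $Z\subseteq V$, an error-free cross-membership query can be answered by at most $k!$ non-adaptive box queries.*

**Proof:** The answer is NO unless the query has $k$ sets. In that case it is YES exactly when $Z$ meets $\prod_i(S_{\pi(i)}\cap V_i)$ for some permutation $\pi$. ■

### 2.2 Probabilistic Inequalities

We use the bounds of Chernoff and Hoeffding [Hoe63, MU05] and the inequality of Harris [Har60].

**Proposition 1** *Let $X$ be a sum of $N$ independent $\{0,1\}$-valued variables, with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[|X-\mu|\ge aN]\le2e^{-2a^2N}$ for all $a>0$.*

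**Proposition 2** *Let $Z$ be a random subset of a finite set whose elements are included independently. Any two increasing events of $Z$ are non-negatively correlated. An increasing and a decreasing event are non-positively correlated.*

## 3 Interference among Tuples

In this section, $T$ may be any subset of $[n]^j$ and $M$ any upper bound on $|T|$.

### 3.1 Interference Function

For $J\subseteq[j]$, an element $y\in[n]^J$ is a *partial tuple*. Its restriction to $L\subseteq J$ is $y_L$, and its *degree* is $d(y)=|\{e\in T:e_J=y\}|$. For every $J$, including $J=\emptyset$,

$$\sum_{y\in[n]^J}d(y)=|T|\le M. \tag{1}$$

A *scale* on $J$ is a vector $p\in(0,1]^J$. We write $p(K)=\prod_{i\in K}p_i$ and call $p(J)$ the *volume* of $p$. The *interference* at $y$ is

$$I(y,p)=\sum_{L\subsetneq J}d(y_L)\,p(J\setminus L).$$

It is non-decreasing in each $p_i$. Since every term has at least one factor $p_i$,

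$$I(y,\lambda p)\le\lambda I(y,p)\qquad(0<\lambda\le1). \tag{2}$$

For example, $I((u,v),p)=d(u)p_2+d(v)p_1+|T|p_1p_2$. The best scale of a given volume therefore depends on the tuple.

A random set has *rate* $a$ if it contains each vertex independently with probability $a$. For $s\ge1$, let $\mathsf{Box}(p,s)$ be the random box with independent sides of rate $p_i$ for $i\in J$ and rate $1/s$ for $i\notin J$. If $J=[j]$, we write $\mathsf{Box}(p)$. A box *covers* $y\in[n]^J$ if $y_i\in B_i$ for all $i\in J$.

**Lemma 6** *Let $y\in[n]^J$, and condition $B=\mathsf{Box}(p,s)$ on covering $y$.*

(a) *The probability that $B$ meets $T$ is at most $(d(y)+I(y,p))\,s^{-(j-|J|)}$.*

(b) *If $J=[j]$, the probability that $B$ meets $T\setminus\{y\}$ is at most $I(y,p)$.*

**Proof:** Suppose that $e_J$ agrees with $y$ exactly on $L$. Then $e\in B$ with conditional probability $p(J\setminus L)s^{-(j-|J|)}$. At most $d(y_L)$ elements of $T$ are of this kind. Sum over $L\subseteq J$ for (a), and over $L\subsetneq J$ for (b). ■

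### 3.2 Interference Theorem

For non-empty $J$ and an integer $q\ge1$, let $I_q(y)$ be the minimum of $I(y,p)$ over the scales of volume $1/q$. These scales form a compact set, so the minimum is attained.

**Theorem 7** *Let $J\ne\emptyset$, and let $Y$ be the set of $y\in[n]^J$ with $I_q(y)>2^kM/q$. Then*

(a) $|Y|<q$;

(b) $\sum_{y\in Y}I_q(y)\le k2^kM$.

**Proof:** We may assume that $J=[r]$. The first step uses the chain rule, in the spirit of the entropy proof of Shearer's inequality [CGFS86].

**Claim 8** *Every set $X\subseteq[n]^r$ of size $N\ge1$ contains a tuple $y$ with $I_N(y)\le2^kM/N$.*

**Proof:** For $y\in X$ and $0\le i\le r$, let $N_i(y)$ count the elements of $X$ that agree with $y$ in the first $i$ coordinates. Define a scale $p^y$ by

$$p^y_i=N_i(y)/N_{i-1}(y).$$

Its volume telescopes to $1/N$.

Fix $L\subseteq[r]$ and $w\in[n]^L$, and walk down the prefix tree of $X$ as follows. At a step $i\in L$, move to the child labeled $w_i$, or stop if there is none. At a step $i\notin L$, choose a child with probability proportional to the number of leaves below it. A leaf $y$ with $y_L=w$ is reached with probability $p^y([r]\setminus L)$. Hence

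$$\sum_{y\in X:\ y_L=w}p^y([r]\setminus L)\le1 .$$

Multiply by $d(w)$ and sum over $w$ and over $L\subsetneq[r]$. By (1), this gives $\sum_{y\in X}I(y,p^y)\le2^rM$. Some term is at most the average. ■

If $|Y|\ge q$, Claim 8 applied to $q$ elements of $Y$ contradicts the definition of $Y$. This proves (a).

For (b), list $Y$ as $y^{(1)},y^{(2)},\dots$ in non-increasing order of $I_q$. Let $N\le|Y|<q$. By Claim 8, one of the first $N$ tuples has interference at most $2^kM/N$ at a scale of volume $1/N$. Multiplying that scale by $(N/q)^{1/r}$ gives volume $1/q$. By (2) and the ordering,

$$I_q(y^{(N)})\le\frac{2^kM}{N}\left(\frac Nq\right)^{1/r}.$$

Part (b) follows because $\sum_{N=1}^qN^{1/r-1}\le\int_0^qz^{1/r-1}dz=rq^{1/r}$. ■

## 4 Finding Hypergraphs in Two Rounds

### 4.1 Algorithm for Finding Hypergraphs

For $J\subsetneq[j]$ and $y\in[n]^J$, let $\mathsf{Pin}(y,s)$ be the random box with $B_i=\{y_i\}$ for $i\in J$ and independent sides of rate $1/s$ elsewhere. Let $u(y,s)$ be the probability that it meets $T$. This probability is non-increasing in $s$, and

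$$u(y,s)\le d(y)\,s^{-(j-|J|)}. \tag{3}$$

The first round finds, for every $y$, a value $s(y)$ for which $u(y,s(y))$ is small. It uses the same random boxes for all $y$ and keeps the most favorable estimate, in the manner of a count-min sketch [CM05]. A sketch of this kind is used for vertex degrees of graphs in [AMM22], and unequal sampling rates are used for counting in [BHR+18, DLM20]. The second round tests boxes $\mathsf{Pin}(y,s(y))$.

Set

$$\kappa=\frac{\eta}{2^{k+2}},\qquad\theta=\frac{\eta\kappa}{2},\qquad h=\lceil\log q\rceil+k,\qquad W=\frac{2^{k+2}(1+k2^k)M}{\theta},$$

and let $R=\lceil C\log n\rceil$ for a large constant $C$. Let $s_0$ be the least power of two such that

$$s_0^{\,j}\ge M/\kappa\qquad\text{and}\qquad s_0\ge\frac{2^{k+2}M}{\theta q}. \tag{4}$$

Let $s_1$ be the least power of two that is at least $\max\{s_0,M/\kappa\}$. The *levels* are $s_0,2s_0,4s_0,\dots,s_1$.

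Let $\mathcal{P}(J,h)$ be the set of scales $(2^{-a_i})_{i\in J}$ in which the $a_i$ are non-negative integers with sum $h$. It has at most $(h+1)^{|J|-1}$ elements. Every scale of volume $1/q$ is coordinatewise at least some element of $\mathcal{P}(J,h)$: round each $\log(1/p_i)$ up, and then increase one of them until the sum is $h$.

The *score* of a family of tests is the fraction answered YES, or $1$ if the family is empty. Figures 1 and 2 give the algorithm for order $j$.

```
FIRSTROUND
  for each non-empty J ⊊ [j], each p in P(J,h), and each level s < s_1
      test 2R·2^h independent copies of Box(p,s);
  // all answers are now received
  for each non-empty J ⊊ [j] and each y in [n]^J
      y passes level s < s_1 if, for some p, the copies of Box(p,s)
          that cover y have score at most θ;
      s(y) ← the least level that y passes, or s_1 if there is none;
      call y heavy if s(y) > s_0;
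  s(∅) ← s_0;
```

Figure 1: The first round. Here $\emptyset$ also denotes the empty tuple.

```
SECONDROUND
  if, for some J, the sum of s(y)^(j-|J|) over heavy y in [n]^J exceeds W
      abort;
  for y = ∅ and for each heavy y, with index set J
      test 2R·s(y)^(j-|J|) independent copies of Pin(y,s(y));
  // all answers are now received
  for each x in [n]^j
      choose J ⊊ [j] maximizing s(x_J), with J = ∅ if the maximum is s_0;
      output x if the copies of Pin(x_J,s(x_J)) that contain x
          have score at least η/2;
```

Figure 2: The second round.

### 4.2 Algorithm Analysis

**Lemma 9** *The numbers of queries in the two rounds always satisfy the bounds of Theorem 1.*

**Proof:** In the first round $|J|\le k-1$, so each $J$ has at most $(h+1)^{k-2}$ scales. There are $\mathcal{O}(\log2m)$ levels. Each pair of a scale and a level uses $\mathcal{O}(q\log n)$ tests. The second round uses at most $2R(s_0^j+2^kW)$ tests, and $s_0^j=\mathcal{O}(m+(m/q)^k)$. ■

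Each score is computed from independent, identically distributed tests by keeping those that cover a given tuple. The expected number kept is $2R$. Given which tests are kept, their answers are independent with a common probability of YES, which we call the *mean* of the score. Call a score *accurate* if it is within $\theta/2$ of its mean.

By Proposition 1, a score is inaccurate with probability at most $e^{-R/4}+2e^{-R\theta^2/2}$. For the second round, this holds conditionally on any outcome of the first. The number of scores over all orders is polynomial in $n$. We can therefore fix $C$ so that all scores are accurate with probability at least $1-n^{-k}$. For use in Section 5, we also require $\exp(-Rk^{-k})\le n^{-k}$.

**Lemma 10** *Suppose that all scores of the first round are accurate. Then*

(a) *$u(y,s(y))\le\kappa$ for all $J\subsetneq[j]$ and $y\in[n]^J$;*

(b) *the algorithm does not abort.*

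**Proof:** (a) If $y=\emptyset$ or $s(y)=s_1$, the bound follows from (3). Otherwise $y$ passes $s=s(y)$ at some scale $p$, and the mean of that score is at most $3\theta/2$. Conditioned on covering $y$, the box $\mathsf{Box}(p,s)$ contains a box distributed as $\mathsf{Pin}(y,s)$. By Lemma 4, the mean is at least $\eta\,u(y,s)$. Thus $u(y,s)\le3\theta/(2\eta)\le\kappa$.

(b) Fix $J$ and put $i=j-|J|\ge1$. A heavy $y\in[n]^J$ does not pass the level $\sigma=s(y)/2\ge s_0$. So its score at that level has mean at least $\theta/2$ for every $p\in\mathcal{P}(J,h)$. One of these scales satisfies $I(y,p)\le I_q(y)$. Lemmas 4 and 6 (a) give

$$\theta\sigma^i/2\le d(y)+I_q(y).$$

By (4), $2^kM/q\le\theta\sigma^i/4$. Hence, with $Y$ as in Theorem 7,

$$\theta\sigma^i/4\le\begin{cases}d(y)+I_q(y)&\text{if }y\in Y,\\ d(y)&\text{otherwise.}\end{cases}$$

By (1) and Theorem 7 (b), the right-hand sides sum to at most $(1+k2^k)M$. Since $s(y)^i\le2^k\sigma^i$, the sum of $s(y)^i$ over the heavy $y$ is at most $W$. ■

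**Lemma 11** *Suppose that all scores of the first round are accurate. Let $x\in[n]^j\setminus T$, let $J$ be chosen for $x$ as in Figure 2, and let $s=s(x_J)$. Conditioned on containing $x$, the box $\mathsf{Pin}(x_J,s)$ meets $T$ with probability at most $\eta/4$.*

**Proof:** The conditioned box has sides $\{x_i\}$ for $i\in J$ and $\{x_i\}\cup B_i'$ for $i\notin J$, where the $B'_i$ are independent sets of rate $1/s$. Suppose that it contains $e\in T$, and let $L=\{i:e_i=x_i\}$. Then $J\subseteq L\subsetneq[j]$, and $e$ lies in the box with sides $\{x_i\}$ for $i\in L$ and $B'_i$ for $i\notin L$.

For each fixed $L$, this last box is distributed as $\mathsf{Pin}(x_L,s)$. The choice of $J$ gives $s\ge s(x_L)$, so by Lemma 10 (a) it meets $T$ with probability at most $\kappa$. A union bound over $L$ gives $2^k\kappa=\eta/4$. ■

Now suppose that all scores are accurate. The final score of $x$ has mean at least $\eta$ if $x\in T$, by Lemma 4. It has mean at most $\eta/4$ otherwise, by Lemma 11. Since $\theta/2<\eta/4$, the output is exactly $T$. Together with Lemma 9, this proves Theorem 1.

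### 4.3 Lower Bound for the Trade-off

We hide $k$ heavy lines through one point in a random background. The adaptive phase is unlikely to notice the lines, and the last round then cannot decide whether their common point is a hyperedge.

**Proof of Theorem 2:** Let $c=10^{-4}/(k+1)!$, and let $D$ be the minimum in the statement. Assume that $D\ge1$ and $q'<cD^k$. By truncating the algorithm, we may assume that it respects its query bounds on all inputs. By Lemma 5, it becomes an algorithm with at most $k!\,q$ and $k!\,q'$ box queries in its two phases.

Let $Z$ contain each point of $V$ independently with probability $\rho=m/(100\nu^k)\le0.01$. Independently, choose $x\in V$ uniformly, and let $Y$ contain each point that differs from $x$ in exactly one coordinate independently with probability $D/\nu$. Put

$$G_0=Z\cup Y,\qquad G_1=Z\cup Y\cup\{x\}.$$

Run the algorithm on $Z$. Let $U$ be the union of the boxes answered NO in the adaptive phase, and let $\mathcal{B}$ be the family of boxes in the last round. The pair $(U,\mathcal{B})$ is independent of $(x,Y)$.

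Fix the coins of the algorithm and the answers up to some query of the adaptive phase. Let $U'$ be the union of the NO boxes so far. The answers say that $Z\cap U'=\emptyset$ and that an increasing event holds for $Z\setminus U'$. Suppose that the next box has $v$ points outside $U'$. By Proposition 2, it is answered NO with conditional probability at most $(1-\rho)^v$. The expected growth of $U'$ is thus at most $ve^{-\rho v}\le1/\rho$, and so $\mathrm{E}|U|\le k!\,q/\rho$.

A fixed point lies in $Y\cup\{x\}$ with probability at most $(k+1)D/\nu^k$. Therefore

$$\Pr[U\cap(Y\cup\{x\})\ne\emptyset]\le\frac{100\,(k+1)!\,qD}{m}\le0.01 .$$

Outside this event, $Z$, $G_0$, and $G_1$ give the same answers in the adaptive phase, and all lead to $\mathcal{B}$.

A box $B\in\mathcal{B}$ distinguishes $G_0$ from $G_1$ only if it contains $x$ and misses $Y$. If its sides have sizes $b_1,\dots,b_k\ge1$, this has probability

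$$\prod_{i=1}^k\frac{b_i}{\nu}\left(1-\frac D\nu\right)^{b_i-1}\le D^{-k}.$$

The inequality holds because $D$ times the $i$th factor is the probability of exactly one success in $b_i$ trials of probability $D/\nu$. So some box of $\mathcal{B}$ distinguishes the two with probability at most $k!\,q'/D^k\le0.01$.

Finally, $\Pr[x\in Z]\le0.01$. Also $\mathrm{E}|G_1|\le m/100+(k+1)D\le m/50$, so $\Pr[|G_1|>m]\le0.02$. With probability at least $0.95$, then, $G_0$ and $G_1$ are distinct admissible inputs on which the algorithm gives the same output. It errs on at least one of them in that event. By hypothesis, this can happen with probability at most $1/3+1/3$, a contradiction. ■

## 5 Finding Hypergraphs with Zero Error

In this section the oracle is error-free.

### 5.1 Algorithms and Analysis

Only tuples with distinct entries need to be considered. A test *clears* such a tuple $x$ if its query satisfies $x\in S_1\times\dots\times S_j$ and is answered NO. A cleared tuple is certainly outside $T$. Both algorithms below end with a round that asks the query $\{x_1\},\dots,\{x_j\}$ for every uncleared $x$, so they never err.

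**Lemma 12** *For $4\le m\le n^k$, there is a two-round Las Vegas algorithm of cost $\mathcal{O}\big(m\log n+m(\log m)^{k-1}/(\log\log m)^{k-2}\big)$.*

**Proof:** Let $\ell=\lceil\log(2^{k+1}M)\rceil$. Each test of the first round is generated independently as follows. Choose $z_1,\dots,z_{j-1}$ independently and uniformly from the interval $[-\ell,2\ell]$, and set

$$b_i=\min\Big\{\max\{z_i,0\},\ \ell-\sum_{i'<i}b_{i'}\Big\}\quad(i<j),\qquad b_j=\ell-\sum_{i<j}b_i .$$

Test $\mathsf{Box}(p)$ with $p_i=2^{-b_i}$. This scale has volume $2^{-\ell}$.

For an integer $1\le t\le\ell$, let $X_t$ be the set of $x\in[n]^j$ with $I_{2^{\ell+t}}(x)>2^kM2^{-\ell-t}$. By Theorem 7 (a), $|X_t|<2^{\ell+t}$.

**Claim 13** *One test clears a given $x\notin T\cup X_t$ with probability at least $\frac12k^{-k}2^{-\ell}\big(t/(3k\ell)\big)^{k-1}$.*

**Proof:** Let the scale $p^*=(2^{-a_i})_i$ attain $I_{2^{\ell+t}}(x)$. Then $a_i\ge0$ and $\sum_ia_i=\ell+t\le2\ell$. With probability at least $(t/(3k\ell))^{k-1}$, we have $z_i\in[a_i-t/k,\,a_i]$ for all $i<j$. Assume that this happens.

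Clearly $b_i\le a_i$ for $i<j$. If one of the minima is attained by its second argument, then $b_j=0$. Otherwise $b_i\ge a_i-t/k$ for all $i<j$, and so $b_j\le\ell-\sum_{i<j}a_i+t=a_j$. Thus $b_i\le a_i$ for all $i$, and the differences sum to $t$.

It follows that $p(K)\le2^tp^*(K)$ for every $K$, whence $I(x,p)\le2^kM2^{-\ell}\le1/2$. By Lemma 6 (b), the box contains $x$ and misses $T$ with probability at least $2^{-\ell}/2$. Independently, $\chi(x_i)=i$ for all $i$ with probability at least $k^{-k}$. ■

Let $t_0=\lceil\log\ell\rceil$. Make

$$\left\lceil C'\,2^\ell\left(\log n+\ell^{k-1}/t_0^{k-2}\right)\right\rceil$$

tests in the first round, for a large constant $C'$. For $t\ge t_0$ we have $t^{k-1}/t_0^{k-2}\ge t$. By Claim 13, a tuple outside $T\cup X_t$ therefore remains uncleared with probability at most $4^{-t}$ whenever $t_0\le t\le\ell$. A tuple outside $T\cup X_\ell$ remains uncleared with probability at most $n^{-k}$.

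Every tuple lies in $X_{t_0}$, or in $X_{t+1}\setminus X_t$ for some $t_0\le t<\ell$, or outside $X_\ell$. So the expected size of the second round is at most

$$M+2^{\ell+t_0}+\sum_{t\ge t_0}2^{\ell+t+1}4^{-t}+1=\mathcal{O}(m\ell)=\mathcal{O}(m\log n).\qquad\blacksquare$$

**Lemma 14** *For $m\le n^k$, there is a three-round Las Vegas algorithm of cost $\mathcal{O}(m\log n)$.*

**Proof:** Run the algorithm of Section 4.1 with $q=\lceil m^{1-1/k}\rceil$. Whether or not it aborts, query every uncleared tuple afterwards.

Suppose that the scores of the first round are accurate, and let $x$, $J$, and $s$ be as in Lemma 11. Each test of $\mathsf{Pin}(x_J,s)$ clears $x$ with probability at least $\frac12k^{-k}s^{-(j-|J|)}$. Hence $x$ remains uncleared with probability at most $\exp(-Rk^{-k})\le n^{-k}$. The supposition fails with probability at most $n^{-k}$. So the third round has expected size at most $M+2$ for each order. ■

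### 5.2 Lower Bound for Two Rounds

For $m\le n^{k-\varepsilon}$ there are $2^{\Omega(m\log n)}$ admissible hypergraphs. For fixed coins, their answer strings form a prefix code. Every Las Vegas algorithm therefore has cost $\Omega(m\log n)$, whatever its number of rounds. The following lemma completes the proof of Theorem 3.

**Lemma 15** *Let $m\le n^{k-\varepsilon}$ be sufficiently large in terms of $k$ and $\varepsilon$. Every two-round Las Vegas algorithm has cost $\Omega\big(m(\log m)^{k-1}/(\log\log m)^{k-2}\big)$.*

The hard input is a random subset of a box of random shape. Unknown shapes also underlie the counting lower bound of [DLM22]. The use of Proposition 2 to count uncleared points follows the work of Mézard and Toninelli [MT11] on two-stage group testing.

**Proof:** Let the cost be $Q$. By Lemma 5, we may pass to an algorithm with box queries and cost at most $k!\,Q$. There are finitely many inputs, so almost every outcome of its coins gives a deterministic algorithm that is correct on all admissible inputs. Assume $\varepsilon<1$, and set

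$$\ell=\lfloor\log m\rfloor-2,\qquad t=2k\lceil\log\ell\rceil,\qquad\rho=2^{-t},\qquad\gamma=\frac{\varepsilon}{2k^3}.$$

Choose $\alpha_1,\dots,\alpha_{k-1}$ independently and uniformly among the integers within $\gamma\ell$ of $\ell/k$. Put $\alpha_k=\ell+t-\sum_{i<k}\alpha_i$. For large $m$, every $\alpha_i$ is within $\varepsilon\ell/(2k^2)$ of $\ell/k$, whereas $\log\nu\ge\ell/k+\varepsilon\ell/k^2-\mathcal{O}(1)$. Hence

$$1\le2^{\alpha_i}\le\min\{\nu,\,m^{5/8}\}.$$

Given the $\alpha_i$, choose independent uniformly random sets $A_i\subseteq V_i$ of size $2^{\alpha_i}$, and let $A=\prod_iA_i$. The input $Z$ contains each point of $A$ independently with probability $\rho$. Note that $|A|=2^{\ell+t}$ and $m/8<\rho|A|\le m/4$.

Let $X$ be the set of points of $A$ that lie in no first-round box answered NO.

**Claim 16** *There is a constant $C_1$ such that $\mathrm{E}|X|\ge|A|\exp\big(-C_1(Q/m)(t/\ell)^{k-1}\big)$.*

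**Proof:** For a box $B$ that meets $A$, let $w(B)=-\ln\big(1-(1-\rho)^{|B\cap A|}\big)$. For other boxes, let $w(B)=0$. Given $A$ and the coins, Proposition 2 shows that a point $x\in A$ belongs to $X$ with probability at least $\exp(-\sum_{B\ni x}w(B))$, where $B$ ranges over the first round. Average over $x$, $A$, and the coins. Jensen's inequality gives

$$\frac{\mathrm{E}|X|}{|A|}\ge\exp\Big(-\frac{1}{\rho|A|}\,\mathrm{E}\sum_B\rho|B\cap A|\,w(B)\Big). \tag{5}$$

Fix a box $B$. If $z=\rho|B\cap A|$ is positive, then $w(B)\le-\ln(1-e^{-z})\le1/(e^z-1)$. So the summand for $B$ is at most $\min\{1,2/z\}$. In particular, it is at most $2\rho$ when $|B\cap A|>4^t$. The sets $A_1,\dots,A_{k-1}$ are independent, so the expectation of the summand over $A$ is at most

$$2\rho+\Pr\big[1\le|B\cap A|\le4^t\big]\le2\rho+\prod_{i<k}\Pr\big[1\le|B_i\cap A_i|\le4^t\big]. \tag{6}$$

Given $\alpha_i$, the variable $|B_i\cap A_i|$ is hypergeometric, with mean $\mu=2^{\alpha_i}|B_i|/\nu$ and variance at most $\mu$. It lies in $[1,4^t]$ with probability at most $\min\{\mu,1\}$ by Markov's inequality. When $\mu\ge2\cdot4^t$, this probability is at most $4/\mu$ by Chebyshev's inequality.

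Since $\mu$ doubles when $\alpha_i$ increases by one, these bounds sum over all values of $\alpha_i$ to at most $2+(2t+1)+1$. There are at least $\gamma\ell$ equally likely values, so each factor in (6) is at most $(2t+4)/(\gamma\ell)$. As $\rho\le\ell^{-2k}$, the bound (6) is $\mathcal{O}((t/\ell)^{k-1})$.

The first round is independent of $A$ and has at most $k!\,Q$ boxes in expectation. The claim now follows from (5). ■

Call $Z$ *typical* if $|Z|\le m/2$ and $Z$ meets every box in $A$ with at least $m/4$ points. There are at most $2^{km^{5/8}}$ boxes in $A$, and $1/\rho$ is polylogarithmic in $m$. For large $m$, the probability that $Z$ is not typical is therefore at most

$$e^{-m/24}+2^{km^{5/8}}e^{-\rho m/4}\le1/|A|.$$

**Claim 17** *If $Z$ is typical, the family $\mathcal{B}$ of second-round boxes satisfies $|X\setminus Z|\le2|\mathcal{B}|$.*

**Proof:** Every input $Z'$ with $Z\subseteq Z'\subseteq X$ gives the same first-round answers as $Z$, and so leads to the same $\mathcal{B}$. Let $\mathcal{B}'$ consist of the boxes of $\mathcal{B}$ that miss $Z$. Each of them has fewer than $m/4$ points in $A$. Thus at most $|\mathcal{B}|$ points of $A$ lie in more than $m/4$ boxes of $\mathcal{B}'$.

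Let $x$ be any other point of $X\setminus Z$. We show that $B\cap X=\{x\}$ for some $B\in\mathcal{B}'$, which bounds the number of these points by $|\mathcal{B}|$ as well. Suppose not. From each box of $\mathcal{B}'$ containing $x$, pick a point of $X\setminus\{x\}$, and add these points to $Z$ to obtain $Z'$. Then $Z'$ meets every box of $\mathcal{B}$ that contains $x$. So $Z'$ and $Z'\cup\{x\}$ give the same answers in both rounds. They are distinct and have at most $3m/4+1\le m$ points, contradicting correctness. ■

By Claim 17,

$$\mathrm{E}|X|\le m/2+2\,k!\,Q+1. \tag{7}$$

Suppose that $Q\le\frac{\ln2}{2C_1}\,m\ell^{k-1}/t^{k-2}$. Then the right-hand side of (7) is $\mathcal{O}(m\ell^{k-1})$. On the other hand, Claim 16 gives

$$\mathrm{E}|X|\ge2^{\ell+t}\,2^{-t/2}\ge m\ell^k/8 .$$

This is a contradiction for large $m$. ■

## 6 Remarks on Query and Time Complexity

Theorem 7 also gives a deterministic algorithm, although not an explicit one.

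**Corollary 18** *For constant $k$, given $m\le n^k$, and an error-free oracle, there exists a deterministic two-round algorithm with $\mathcal{O}(m(\log2m)^{k-1}\log n)$ queries.*

**Proof:** Let $h'=\lceil\log M\rceil+k(k+4)$, and test $B=\mathsf{Box}(p)$ for a uniformly random $p\in\mathcal{P}([j],h')$. Let $F$ be a set of $2M$ tuples outside $T$, each with distinct entries.

Apply Theorem 7 (a) to $T\cup F$, with size bound $3M$ and $q=M$. At least $M$ tuples $x\in F$ have interference at most $3\cdot2^k$ at some scale of volume $1/M$. Multiply that scale by $2^{-k-3}$ and decrease it to an element of $\mathcal{P}([j],h')$. By (2), the interference becomes less than $1/2$.

For each such $x$, consider the event that $B\cap(T\cup F)=\{x\}$ and the test clears $x$. By Lemma 6 (b), it has probability at least $\frac12k^{-k}2^{-h'}(h'+1)^{1-k}$. These events are disjoint. So one test clears some element of $F$ with probability $\Omega((\log2m)^{1-k})$.

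There are $n^{\mathcal{O}(m)}$ pairs $(T,F)$. By a union bound, some fixed family of the stated size clears an element of $F$ for every pair. It leaves fewer than $3M$ tuples to be queried in the second round. ■

This separates the two query models. With edge-detecting queries, deterministic two-round algorithms need $\Omega(m^2\log n/\log m)$ queries already for sparse graphs [AB19].

Theorem 1 applies to the setting in which cross-membership queries first arose. Let $f:\{0,1\}^n\to\mathbb{R}$ be a sum of functions of at most $k$ bits each. The hyperedges of its linkage graph are the non-empty subsets of the sets that carry non-zero Fourier coefficients. By [CJK08, Theorems 2 and 6], a query with $j$ sets can be answered by $2^j$ non-adaptive evaluations of $f$, with a one-sided error $\delta<1$ depending only on $k$.

Our algorithm treats each order separately. Hence, for constant $k$ and a given bound $m_j$ on the number of hyperedges of order $j$, two batches of evaluations, $\mathcal{O}(m_j\log n)$ in total, find those hyperedges with probability at least $1-1/n$. For $j=2$, this finds the interacting pairs of bits at a cost independent of the number of higher-order coefficients. We claim no improvement for finding all the coefficients, where Bshouty and Mazzawi [BM10] exploit the numerical values to obtain an optimal non-adaptive bound.

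For constant $k$, the algorithm of Section 4.1 runs in time polynomial in $n$. For $q=1$ we have $s_0=s_1$, so its first round is empty. It is then a one-round algorithm with $\mathcal{O}(m^k\log n)$ queries, which is within a factor $\mathcal{O}(\log n)$ of Theorem 2 when $m\le n$.

## 7 Conclusion

For constant $k$ and a known bound $m\le n^{k-\varepsilon}$, two rounds of cross-membership queries are as good as full adaptivity, up to a constant factor, if a small probability of error is allowed. If no error is allowed, Theorem 3 determines the cost of two rounds up to a constant factor, and three rounds suffice for the optimum.

Several questions remain. The deterministic two-round complexity lies between the bounds of Theorem 3 and Corollary 18. The least size of the first round is known only up to logarithmic factors. We have also not optimized the constants in $k$, and it would be interesting to know whether the dependence $2^{\mathcal{O}(k)}$ of the sequential algorithm can be kept in two rounds.
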